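# Algebraic Expected Utility on Totally Ordered Commutative Semirings with Conditioning Is Expected Utility with a Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Algebraic expected utility (AEU) replaces the sum and the product of expected utility by the operations of a semiring. We determine what this generality amounts to when the semiring is commutative, is totally ordered by its addition and allows conditioning. On any countable family of chance devices, such a criterion is exactly an expected utility, computed in an ordered field and compared up to an indifference threshold. Consequently, any finite set of its strict preferences between compound lotteries is reproduced by real probabilities and utilities. No cancellation, Archimedean or topological assumption is made, and the proof relies on resolution of singularities. We also derive the semiring itself from six axioms on preferences. For partially ordered commutative semirings with conditioning, we show that AEU is a unanimity rule over such threshold criteria, up to arbitrarily small relative error.

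## 1 INTRODUCTION

Expected utility (EU) asks the decision maker for numerical probabilities. Many criteria have been designed to ask for less, using possibility degrees (Dubois and Prade (1995); Giang and Shenoy (2001)), ranks (Spohn (1988)) or orders of magnitude (Wilson (1995)). Weng (2006) gathered criteria of this kind under the name of algebraic expected utility (AEU). He showed that the axioms of EU remain meaningful for lotteries weighted in a semiring, and that they characterize AEU when the semiring satisfies two solvability conditions. The essential one says that a lottery can be conditioned on an event.

That work leaves open how large the resulting class is. For continuous operations on a real interval, only probabilistic mixtures, possibilistic mixtures and their hybrids exist (Dubois et al. (2000)). Weng asked which mixtures are allowed on general, possibly partially ordered, scales. Behind this question lies a behavioral one: can an agent who obeys these axioms make choices that no EU maximizer would make?

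We answer both questions for commutative, totally ordered scales with conditioning, and we extend the description to partial orders.

- Every countable part of the unit interval of such a scale lifts to an ordered field. This classifies the countable bounded scales of this kind (Theorem 1).
- On countably many chance devices, the corresponding preferences are exactly those given by EU in an ordered field together with an indifference threshold. Any finite set of their strict preferences is reproduced by real EU (Theorem 2). On finite data, these criteria therefore differ from EU only by their ties.
- The scale need not be given. It can be constructed from a complete preference relation satisfying weak independence, a continuity axiom of solvability type, reversal of order, autoduality and the existence of a fair coin (Theorem 3).
- On a partially ordered commutative scale with conditioning, and again on countably many devices, AEU is a unanimity rule over threshold criteria, up to arbitrarily small relative error (Theorem 4). The error vanishes on a large class of scales, but not on all.

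Theorem 2 fails without commutativity and fails without conditioning. The difficulty in proving it is that neither operation can be cancelled, so a field cannot be built from differences and quotients. We build it instead by successive blow-ups, with conditioning providing the divisions that each blow-up requires.

Section 2 sets up scales, trees and thresholds. Section 3 proves the lifting theorem and the representation theorems. Section 4 treats sequential decisions, the role of the assumptions and partial orders. Section 5 discusses earlier work and Section 6 concludes.

## 2 FRAMEWORK

We write $+$ and $\cdot$ for the operations of a semiring $P$, and $n$ for the sum of $n$ copies of $1$. Following Weng (2006), let
$$P_2=\{\langle\alpha_1,\alpha_2\rangle\in P\times P:\alpha_1+\alpha_2=1\}.$$
Pairs are added, and multiplied on the left by elements of $P$, coordinate by coordinate.

**Definition 1** *A* scale *is a semiring $P$ with $0\ne1$ such that:*

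$E_0$ *(Natural order) The relation defined by $a\le b\Leftrightarrow\exists c,\ b=a+c$ is antisymmetric.*

$E_2$ *(Conditioning) For all $a,b\in P$ there is $\alpha\in P_2$ with $(a+b)\alpha=\langle a,b\rangle$.*

*A scale is* total *if $\le$ is total,* commutative *if its product is, and* bounded *if every element is at most some integer.*

Condition $E_2$ is Weng's. His other condition, $E_1$, will not be assumed. Probabilities, $\kappa$-rankings, and qualitative and quantitative possibilities all take values in commutative total scales.

The elements of a scale that lie below an integer form a bounded scale, which contains every weight of a lottery. The operations of a scale and all semiring homomorphisms between scales are monotone. The set $P_2$ is ordered by
$$\alpha\ge_2\beta\Leftrightarrow(\alpha_1\ge\beta_1\text{ and }\alpha_2\le\beta_2).$$

We shall twice use the following sufficient condition for $E_2$ in a commutative semiring:

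(†) any two elements can be written, in some order, as $bc$ and $b$ with $1+c$ invertible.

Indeed, one then takes $\alpha=(1+c)^{-1}\langle c,1\rangle$.

**Lemma 1** *Let $P$ be a scale.*

*(i) If $a\le b$, then $a=bc$ for some $c\le1$. Hence positive integers are invertible and, if $P$ is commutative, so is every element above some $1/n$.*

*(ii) If $b\le na$ for some $n\ge1$ and $b+d=b$, then $a+d=a$.*

*(iii) If $P$ is total, so is $\ge_2$.*

**Proof.** (i) Write $b=a+e$ and apply $E_2$ to $a,e$. The other claims follow by applying this to $1\le n$ and to $1/n\le b$.

(ii) Adding a suitable element to $b+d=b$ gives $na+d=na$, so $a+d/n=a$. Now add $d/n$ to $a$ a total of $n$ times.

(iii) Two incomparable pairs can be named so that $\alpha_1>\beta_1$ and $\alpha_2>\beta_2$. By symmetry assume $\beta_1\ge\beta_2$, so that $1\le2\beta_1$. Write $\alpha_1=\beta_1+d$. Then $1+d=\alpha_1+\beta_2\le1$, so $1+d=1$. By (ii), $\alpha_1=\beta_1$, a contradiction. ∎

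We now describe the objects of choice. Let $X$ be a finite set of consequences and $\mathcal D$ a set of *devices*, each with a finite nonempty list of outcomes. A *tree* is either a consequence or an expression $d(t_1,\dots,t_k)$, where $d$ is a device with $k$ outcomes and the $t_i$ are trees. A device may occur many times, and each occurrence is a fresh draw. Acts on a finite state space are the trees of depth one built on a single device.

A *model* on $P$ gives each device weights $\lambda^d_1,\dots,\lambda^d_k\in P$ of sum $1$, and each consequence a utility $u(x)\in P_2$. It represents the preference relation $t\succsim t'\Leftrightarrow AEU(t)\ge_2AEU(t')$, where
$$AEU(x)=u(x),\qquad AEU(d(t_1,\dots,t_k))=\sum_i\lambda_i^d\,AEU(t_i).$$

For an ordered field $K$, let $K^\circ$ be the set of its nonnegative elements that are at most some integer. This is a bounded commutative total scale. A model on $K^\circ$ consists of ordinary probabilities and utilities, possibly with infinitesimal parts, and $AEU(t)=\langle EU(t),1-EU(t)\rangle$.

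**Definition 2** *A* threshold *on $K$ assigns to each $r\in K^\circ$ a set $N(r)\subseteq K^\circ$ that contains $0$, is downward closed and is closed under addition. It must satisfy $1\notin N(0)$ and, for all $r,s\in K^\circ$:*

$T_1$ $\ r\le s\Rightarrow N(r)\subseteq N(s)$,

$T_2$ $\ sN(r)\subseteq N(sr)$,

$T_3$ $\ s\in N(r)\Rightarrow N(r+s)=N(r)$.

*We write $r\approx s$ when $|r-s|\in N(\min(r,s))$.*

The set $N(r)$ contains the increments that go unnoticed at level $r$. As the level rises, the absolute tolerance cannot decrease ($T_1$) and the relative tolerance cannot increase ($T_2$).

**Lemma 2** *The relation $\approx$ is a congruence, and the quotient $K^\circ/N$ is a bounded commutative total scale. Conversely, for each homomorphism $h$ from $K^\circ$ to a scale, there is a threshold such that $h(r)=h(s)\Leftrightarrow r\approx s$.*

**Proof.** By $T_3$, $r\approx s$ implies $N(r)=N(s)$, so transitivity follows from the triangle inequality. Conditions $T_1$ and $T_2$ give compatibility with sums and products. If $r\approx r+s+s'$ then $r\approx r+s$, which gives $E_0$. Totality, boundedness and $E_2$ pass to the quotient, and $0\not\approx1$.

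For the converse, set $N(r)=\{s:h(r+s)=h(r)\}$. This set is downward closed by $E_0$. The other requirements hold because $h$ is a homomorphism and $h(1)\ne h(0)$. ∎

Here are some examples, where $\mathfrak m$ is the set of infinitesimals of $K^\circ$.

- $N(r)=\{0\}$ gives probability.
- $N(r)=rK^\circ$ with $K=\mathbb Q(\varepsilon)$, $\varepsilon$ a positive infinitesimal, gives $\kappa$-rankings.
- $N(r)=\{s:s^n\in rK^\circ\text{ for some }n\ge1\}$ gives a max–min scale.
- $N(r)=rK^\circ\cap\mathfrak m$ gives a hybrid, additive on appreciable weights and maxitive below them.

A model on $K^\circ$ and a threshold $N$ define a *threshold EU preference*. Whenever $EU(t)\ge EU(t')$, we set $t\succsim t'$, and
$$t\sim t'\iff EU(t)-EU(t')\in N\big(\min(EU(t'),\,1-EU(t))\big).\tag{1}$$

Finally, a preference relation is *finitely Bayesian* if, for each finite set of trees, there are real probabilities for the devices and real utilities for the consequences such that $t\succ t'\Rightarrow EU(t)>EU(t')$ on that set. A device must receive the same probabilities at all its occurrences.

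## 3 THRESHOLD EU

### 3.1 Lifting a Scale to an Ordered Field

We use Hironaka's (1964) principalization theorem. The form below is the resolution of the marked ideal $(Y,\mathcal I,E,1)$ in Włodarczyk (2005, Definition 2.1.3 and Sections 3–4); see also Kollár (2007, Chapter 3). We abbreviate "simple normal crossings" to snc.

**Principalization.** *Let $Y$ be a smooth variety over $\mathbb Q$, $E$ an snc divisor and $\mathcal I$ a nonzero coherent ideal sheaf. There is a finite sequence of blow-ups $Y_{j+1}\to Y_j$, starting from $(Y_0,E_0)=(Y,E)$, with the following properties.*

1. *Each center is smooth and has snc with $E_j$. That is, at each of its points there is a regular system of parameters in which the center is defined by some of the parameters, and each component of $E_j$ through the point is defined by one of them.*
2. *The strict transform of $E_j$ and the exceptional divisor form an snc divisor $E_{j+1}$.*
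3. *On the last variety, the pull-back of $\mathcal I$ is locally generated by a monomial in the equations of the components of the last divisor.*

In Lemmas 3–5, $P$ is a bounded commutative total scale with $1+1\ne1$. Let $A$ be its ring of formal differences and $\rho:P\to A$ the canonical homomorphism. Thus $\rho(a)=\rho(b)$ iff $a+c=b+c$ for some $c$. The map $\rho$ can erase infinitesimal plausibilities altogether, but it is faithful on the others.

**Lemma 3** *$A$ is a nonzero, local, totally ordered $\mathbb Q$-algebra whose nonnegative cone is $\rho(P)$. Each positive unit of $A$ has exactly one preimage under $\rho$.*

**Proof.** Totality of $P$ gives $A=\rho(P)\cup-\rho(P)$. If $\rho(a)+\rho(b)=0$, then $c+a+b=c$ for some $c$. Hence $c+a=c$ by $E_0$, and $\rho(a)=0$. So $\rho(P)$ is the cone of a total order.

If $\rho(1)=0$, then $c+1=c$ for some $c\le n$, and Lemma 1(ii) gives $1+1=1$. So $A\neq0$. By Lemma 1(i), $A$ contains $\mathbb Q$, and of any two of its elements one divides the other. Hence $A$ is local.

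Every element of $A$ is at most an integer, so a positive unit is strictly greater than some $1/n$. All its preimages are then at least $1/n$. Two preimages can be written $a$ and $a+d$, and $a+c+d=a+c$ for some $c$. Since $a+c\le ma$ for some integer $m$, Lemma 1(ii) gives $a+d=a$. ∎

To retain what $\rho$ erases, we label certain coordinates of a variety by elements of $P$. A *chart* consists of:

- the local ring $R$ of a smooth variety over $\mathbb Q$ at a point, not necessarily closed;
- a local ring homomorphism $\phi:R\to A$;
- a list $z_1,\dots,z_r$, possibly empty, that is part of a regular system of parameters of $R$;
- labels $b_1,\dots,b_r\in P$ with $\rho(b_i)=\phi(z_i)$.

Call a unit $v$ of $R$ *positive* if $\phi(v)>0$. Let $\Gamma$ be the set of elements $vz_1^{m_1}\cdots z_r^{m_r}$ with $v$ a positive unit and $m_i\in\mathbb N$. The ring $R$ is factorial and the $z_i$ are nonassociate primes, so this expression is unique. By Lemma 3 we may define
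$$\psi:\Gamma\to P,\qquad\psi(vz_1^{m_1}\cdots z_r^{m_r})=\rho^{-1}(\phi(v))\,b_1^{m_1}\cdots b_r^{m_r}.$$
This map is multiplicative and satisfies $\rho\psi=\phi$ on $\Gamma$.

A second chart, written with primes, *extends* the first if $R\subseteq R'$, $\Gamma\subseteq\Gamma'$, and $\phi',\psi'$ extend $\phi,\psi$. When $R\subseteq R'$ and $\phi'$ extends $\phi$, it is enough to check that $z_i\in\Gamma'$ and $\psi'(z_i)=b_i$ for all $i$.

**Lemma 4** *Consider a chart.*

*(i) If $q\in\Gamma$, then $1+q$ is a positive unit. If $f,g\in\Gamma$ and $f$ divides $g$ in $R$, then $f+g\in\Gamma$ and $\psi(f+g)=\psi(f)+\psi(g)$.*

*(ii) Each $a\in P$ belongs to $\psi'(\Gamma')$ for some extension.*

**Proof.** (i) We have $\phi(1+q)=\rho(1+\psi(q))$, and $1+\psi(q)$ is invertible by Lemma 1(i). As $\phi$ is local, $1+q$ is a positive unit, and $\psi(1+q)=1+\psi(q)$. If $g=fq$ with $q\in R$, unique factorization gives $q\in\Gamma$. Multiplying the last equality by $\psi(f)$ proves the claim.

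(ii) Extend $\phi$ to $R[T]$ by $T\mapsto\rho(a)$, and localize at the preimage of the maximal ideal of $A$. This gives a local ring $R'$ of the product of the variety with a line. If $\rho(a)$ is a unit, then $T$ is a positive unit and $\psi'(T)=a$. Otherwise, append $T$ to the list with label $a$. In both cases the list is part of a regular system of parameters of $R'$. ∎

The next lemma is the central step.

**Lemma 5** *For any chart and any nonzero $f,g\in R$, there is an extension in which $f,g\in\Gamma'\cup-\Gamma'$ and one of them divides the other.*

**Proof.** Write $R=\mathcal O_{Y,y}$. Shrink $Y$ so that $f,g$ are regular and the $z_i$ define the components of an snc divisor $E$. Apply principalization to the ideal $fg\cdot(f,g)$. We show that the chart extends across each blow-up, to a chart whose list consists of equations of the components of the new divisor through the new point.

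If $y$ is outside the center, there is nothing to do. Otherwise, choose a regular system of parameters $w_1,\dots,w_m$ of $R$ that contains the $z_i$ and in which the center has ideal $(w_1,\dots,w_k)$. We give each $w_i$ a label $a_i$ with $\rho(a_i)=\phi(w_i)$. A parameter from the list keeps its label. For any other parameter, change its sign if necessary so that $\phi(w_i)\ge0$, and take any preimage.

Renumber so that $a_1$ is the largest of $a_1,\dots,a_k$. By Lemma 1(i), there are $c_i\in P$ with
$$a_i=a_1c_i\qquad(2\le i\le k).$$
Since $w_1,\dots,w_k$ is a regular sequence, the affine piece of the blow-up associated with $w_1$ has the presentation
$$R[w_2/w_1,\dots,w_k/w_1]\cong R[T_2,\dots,T_k]/(w_1T_i-w_i:2\le i\le k)$$
(Fulton (1998), Lemma A.6.1). The assignment $T_i\mapsto\rho(c_i)$ respects these relations, so it extends $\phi$ to this ring. Localize at the preimage of the maximal ideal of $A$. We obtain the local ring $R'$ of a point $y'$ above $y$, and a local homomorphism $\phi':R'\to A$.

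The components of the new divisor through $y'$ have the following equations, which we label as indicated:

- $w_1$, with label $a_1$;
- $w_i/w_1$, with label $c_i$, when $2\le i\le k$, $w_i$ is in the old list and $w_i/w_1$ is not a unit of $R'$;
- $w_i$, with label $a_i$, when $i>k$ and $w_i$ is in the old list.

The new divisor is snc, so this is a chart. If $2\le i\le k$ and $w_i/w_1$ is a unit, it is a positive one, and $\psi'(w_i/w_1)=c_i$ by Lemma 3. Hence $w_i\in\Gamma'$ and $\psi'(w_i)=a_1c_i=a_i$ for every $w_i$ of the old list with $2\le i\le k$. The remaining members of the old list are in the new list with the same labels. So the new chart extends the old one.

After the last blow-up, $fg\cdot(f,g)R'$ is generated by a monomial in the list. Both $f$ and $g$ divide this monomial, so they belong to $\Gamma'\cup-\Gamma'$. Moreover $(f,g)R'$ is principal. Since $R'$ is local, it is generated by $f$ or by $g$. ∎

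**Theorem 1** *Let $P$ be a commutative total scale and $S$ a countable set of elements of $P$, each at most some integer. There are a countable ordered field $K$ and a semiring homomorphism $h:K^\circ\to P$ whose image contains $S$.*

*In particular, the countable bounded commutative total scales are, up to isomorphism, exactly the quotients $K^\circ/N$, where $K$ is a countable ordered field and $N$ is a threshold.*

**Proof.** We may assume that $P$ is bounded.

*Case $1+1\ne1$.* Start from the chart with $R=\mathbb Q$ and an empty list. The ring of any chart is countable. By interleaving countably many applications of Lemmas 4(ii) and 5, we build a sequence of extensions with two properties: each element of $S$ eventually lies in the image of $\psi$, and each pair of nonzero elements that appears is eventually treated by Lemma 5.

Let $O$, $\Gamma$ and $\psi$ be the unions along this sequence. Then $O$ is a domain, $O=\Gamma\cup\{0\}\cup-\Gamma$, and any two elements of $\Gamma$ are comparable under divisibility. By Lemma 4(i), $\Gamma$ is closed under addition and $\psi$ is additive. Since $\Gamma$ is also closed under products and does not contain $0$, it is the set of positive elements of an ordering of $O$. Extend this ordering to the field of fractions $K$. With $\psi(0)=0$, the map $\psi$ is a semiring homomorphism on $\Gamma\cup\{0\}$. It remains to show that this set is $K^\circ$.

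Let $g\in\Gamma$, with $\psi(g)\le n$. If $g\ge n+1$, then $n+1\le n$ in $P$, contradicting Lemma 3. So $g\in K^\circ$.

Conversely, let $r\in K$ with $0<r\le n$. Either $r$ or $1/r$ lies in $O$. In the second case $n/r=1+q$ with $q\in\Gamma\cup\{0\}$. This is a unit of $O$ by Lemma 4(i), so again $r\in O$. Hence $r\in\Gamma$.

*Case $1+1=1$.* Here the sum is the maximum and $1$ is the greatest element. Let $P'$ be the disjoint union of $\mathbb Q_{>0}$ and $P\setminus\{1\}$. Keep the operations within each part, and set $r+a=r$ and $ra=a$, commutatively, for $r\in\mathbb Q_{>0}$ and $a\in P\setminus\{1\}$.

Both operations are associative. The only nontrivial mixed cases of distributivity are $a=a+a$ and $a=a+aa'$, which hold in $P$. The natural order of $P'$ is total and antisymmetric, with the rationals on top. Condition (†) holds, because the smaller of two elements is a multiple of the larger and every $1+c$ is rational.

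Thus $P'$ is a bounded commutative total scale with $1+1\ne1$. Sending all the rationals to $1$ defines a surjective homomorphism $P'\to P$, and the first case applies to a lift of $S$.

The last assertion follows from Lemma 2, taking $S=P$. ∎

### 3.2 Representation of AEU

**Theorem 2** *(i) If $\mathcal D$ is countable, a preference relation is represented by AEU on a commutative total scale iff it is a threshold EU preference.*

*(ii) For any $\mathcal D$, a preference relation represented by AEU on a commutative total scale is finitely Bayesian.*

**Proof.** (i) Take a model on a commutative total scale. Apply Theorem 1 to the set of all its weights and utility coordinates.

Given weights $\lambda_i$ of sum $1$, choose $r_i\in K^\circ$ with $h(r_i)=\lambda_i$, and let $s=\sum_i r_i$. Then $h(s)=1$, so $s\ne0$. The elements $p_i=r_i/s$ of $K^\circ$ have sum $1$, and $h(p_i)=h(p_i)h(s)=\lambda_i$. Lift every device and every utility in this way. By induction on trees,
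$$AEU(t)=\big\langle h(EU(t)),\,h(1-EU(t))\big\rangle.\tag{2}$$

If $EU(t)\ge EU(t')$, monotonicity of $h$ gives $t\succsim t'$. Let $N$ be the threshold given by Lemma 2. Indifference holds iff $EU(t)-EU(t')$ belongs to both $N(EU(t'))$ and $N(1-EU(t))$. By $T_1$, this is (1).

Conversely, given a threshold EU preference, let $h:K^\circ\to K^\circ/N$ be the quotient map. The image of the model under $h$ satisfies (2), so it represents the preference.

(ii) A finite set of trees involves finitely many devices, to which we apply (i). The conditions that the weights are probabilities, and that $EU(t)>EU(t')$ whenever $t\succ t'$ in the set, form a finite system of polynomial equations and inequalities with integer coefficients. It has a solution in $K$, hence in the real closure of $K$. By Tarski's (1951) theorem, all real closed fields satisfy the same first-order sentences, so it has a real solution. ∎

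### 3.3 Axioms without a Given Scale

We now assume nothing about how uncertainty is represented. The only primitive is a relation $\succsim$ on trees. Fix two consequences $\overline x$ and $\underline x$. A *bet* is a tree whose leaves are all $\overline x$ or $\underline x$, and $t^\perp$ denotes the bet $t$ with these two consequences exchanged.

$F_1$ (Complete preorder) $\succsim$ is complete and transitive, $\overline x\succ\underline x$, and $\overline x\succsim x\succsim\underline x$ for all $x\in X$.

$F_2$ (Weak independence) If $t_i\succsim t_i'$ for all $i$, then $d(t_1,\dots,t_k)\succsim d(t'_1,\dots,t'_k)$.

$F_3$ (Continuity) If $t_1\succ t_2\succ t_3$, then $t_2\sim e(t_1,t_3)$ for some binary device $e$.

$F_4$ (Idle draws and reversal of order) $d(t,\dots,t)\sim t$. Moreover, for all devices $d,e$, possibly equal, and every array of trees $(t_{ij})$,
$$d\big(e(t_{11},\dots,t_{1l}),\dots,e(t_{k1},\dots,t_{kl})\big)\sim e\big(d(t_{11},\dots,t_{k1}),\dots,d(t_{1l},\dots,t_{kl})\big).$$

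$F_5$ (Fair coin) There is a binary device $c$ with $c(t,t')\sim c(t',t)$ for all $t,t'$.

$F_6$ (Autoduality) For bets, $t\sim t'\Rightarrow t^\perp\sim t'^\perp$.

Axioms $F_2$ and $F_3$ are the counterparts of Weng's $D_3$ and $D_4$. Axiom $F_2$ allows a strict preference to vanish inside a lottery, and $F_3$ does not exclude infinitesimals. Axiom $F_4$ says that a draw which changes nothing is irrelevant, as is the order of two independent draws. Axiom $F_6$ says that equally plausible events have equally plausible complements.

**Theorem 3** *A relation satisfying $F_1$–$F_6$ is represented by AEU on a commutative total scale, with $u(\overline x)=\langle1,0\rangle$ and $u(\underline x)=\langle0,1\rangle$. It is therefore finitely Bayesian, and it is a threshold EU preference if $\mathcal D$ is countable.*

*Conversely, such an AEU satisfies $F_1$–$F_6$ whenever every element of $P_2$ is the weight vector of a device.*

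**Proof.** Let $V$ be the chain of indifference classes. Its greatest element $1$ is the class of $\overline x$, and its least element $0$ is the class of $\underline x$. Devices act on $V$ as monotone idempotent operations, any two of which commute in the sense of $F_4$. These properties extend to the set $\mathcal C$ of all operations obtained from devices and projections by composition. Axiom $F_3$, with projections in the case of ties, gives:

(S) if $v_1\ge v_2\ge v_3$, then $v_2=e(v_1,v_3)$ for some binary $e\in\mathcal C$.

In particular every class contains a bet. By $F_6$, $\perp$ is thus an involution of $V$. It exchanges $0$ and $1$ and commutes with all operations in $\mathcal C$.

*Step 1: the sum.* Let $\eta(v)=c(v,0)$. Let $M$ be the direct limit of $V\xrightarrow{\eta}V\xrightarrow{\eta}\cdots$, and let $\iota:V\to M$ be the map from the first copy. Every $d\in\mathcal C$ commutes with $\eta$, so it acts on $M$, where the same identities hold. On $M$ the map $\eta$ is bijective. Define
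$$a+b=\eta^{-1}c(a,b).$$
This operation is commutative, with neutral element $0=\iota(0)$. Since $c$ commutes with itself, $(a+b)+(a'+b')=(a+a')+(b+b')$, which gives associativity. Also $a+a=\eta^{-1}a$. Hence any two elements of $M$ can be written $2^n\iota(v)$ and $2^n\iota(w)$ with the same $n$.

*Step 2: the product.* Each $d\in\mathcal C$ commutes with $c$ and $\eta$, so it is an additive map $M^k\to M$. Hence
$$d(a_1,\dots,a_k)=\sum_i\lambda^d_i(a_i),\tag{3}$$
where $\lambda^d_i(a)=d(0,\dots,a,\dots,0)$, with $a$ in position $i$. By idempotence, $\sum_i\lambda_i^d$ is the identity. Reversal of order, applied to an array with a single nonzero entry, shows that the endomorphisms $\lambda_i^d$ commute with each other. Let $P$ be the commutative semiring of endomorphisms of $M$ that they generate.

Evaluation at $\iota(1)$ maps $P$ onto $M$, since $v=e(1,0)$ gives $\iota(v)=\lambda_1^e(\iota(1))$. It is also injective: two members of $P$ that agree at $\iota(1)$ agree, by commutativity, at $\nu(\iota(1))$ for every $\nu\in P$. We identify $M$ with $P$.

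*Step 3: the order.* If $v\le w$, then $v=e(w,0)$ by (S). So $\iota(v)=\lambda_1^e\iota(w)$ and $\iota(w)=\iota(v)+\lambda_2^e\iota(w)$. Thus $\iota$ is monotone and the natural preorder of $P$ is total. Moreover, any two elements of $P$ have the form $b\,\iota(y)$ and $b$, with $y\in V$.

Applying the same remark to $c(1,0)\le c(1,y)$ and doubling shows that $1$ is a multiple of $1+\iota(y)$. Hence (†) holds, and so does $E_2$.

For $E_0$, suppose $p+a+b=p$, and take $\alpha\in P_2$ with $(a+b)\alpha_1=a$. Then
$$p+a=(p+a+b)\alpha_1+p\alpha_2=p.$$

*Step 4: the representation.* Let $\Phi(v)=\langle\iota(v),\iota(v^\perp)\rangle$. If $v=e(1,0)$, then $\Phi(v)=\langle\lambda^e_1,\lambda^e_2\rangle\in P_2$. Define $u(x)$ as the value of $\Phi$ on the class of $x$. By (3), $AEU(t)$ is the value of $\Phi$ on the class of $t$.

The map $\Phi$ is monotone, because $v=e(w,0)$ implies $v^\perp=e(w^\perp,1)\ge w^\perp$. As $V$ is a chain, it remains to prove that $\Phi$ is injective. This will also give $0\ne1$ in $P$.

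The complete coin tree of depth two is symmetric in its four leaves, by $F_4$ and $F_5$. The complete coin tree of depth three is thus symmetric within each half. By $F_4$ it is also invariant under exchanging leaves $3,4$ with leaves $5,6$. These permutations generate all permutations of its eight leaves.

Suppose $\eta^2v=\eta^2w$, and consider this tree with four leaves $v$ and four leaves $0$. Any leaf $v$ can be placed in one half together with three zeros. That half has value $\eta^2v$, so the leaf can be replaced by $w$. Four such replacements give $\eta v=\eta w$. Since $\iota(v)=\iota(w)$ means that $\eta^nv=\eta^nw$ for some $n$, it implies $\eta v=\eta w$.

Now let $\Phi(v)=\Phi(w)$. Then $c(v,0)=c(w,0)$ and, using $\perp$, $c(v,1)=c(w,1)$. For any $y=e(1,0)$,
$$c(v,y)=e(c(v,1),c(v,0))=c(w,y).$$
Therefore $v=c(v,v)=c(w,v)=c(v,w)=c(w,w)=w$. Theorem 2 completes the first part.

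*Converse.* Axiom $F_1$ follows from Lemma 1(iii), $F_2$ from monotonicity, and $F_4$ from distributivity and commutativity. The fair coin has weights $\langle1/2,1/2\rangle$. The operation $\perp$ exchanges the coordinates of $AEU$, which gives $F_6$.

For $F_3$, let $\alpha\ge_2\beta$ and write $\alpha_1\beta_2=\alpha_2\beta_1+\nu$. Adding $\alpha_1\beta_1$ gives $\alpha_1=\beta_1+\nu$, and adding $\alpha_2\beta_2$ instead gives $\beta_2=\alpha_2+\nu$. This is Weng's condition $E_1$, and we conclude as he does. For $\beta\ge_2\gamma$, obtain $\xi$ in the same way. Choose $\delta\in P_2$ with $(\xi+\nu)\delta=\langle\xi,\nu\rangle$. Then $\delta_1\alpha+\delta_2\gamma=\langle\gamma_1+\xi,\alpha_2+\nu\rangle=\beta$. ∎

## 4 PROPERTIES OF THE REPRESENTATION

### 4.1 Sequential Decisions and Ties

Consider a finite Markov decision process with a finite horizon, transition weights in a commutative total scale $P$, and utilities of trajectories in $P_2$. Each deterministic policy unfolds into a tree, with one device for each state-action pair. By Theorem 2, one choice of real transition probabilities and trajectory utilities reproduces all strict comparisons between these policies. Every policy that is optimal for this real model is AEU-optimal. This is an existence statement, and we give no bound on the size of the numbers.

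Ties cannot be reproduced in general. In possibility theory, the bets $c(\overline x,\underline x)$ and $c(c(\overline x,\underline x),\underline x)$ are indifferent and lie strictly between $\overline x$ and $\underline x$. A real model would need $p^2=p$ with $0<p<1$.

### 4.2 Role of the Assumptions

In this subsection, every element of $P_2$ is the weight vector of a device, $u(\overline x)=\langle1,0\rangle$ and $u(\underline x)=\langle0,1\rangle$. For $\lambda,\mu\le1$, let $[\lambda,\mu]$ be the bet $d(e(\overline x,\underline x),\underline x)$, where $d$ and $e$ are fixed devices with first weights $\lambda$ and $\mu$. The first coordinate of its AEU is $\lambda\mu$.

**Proposition 1** *Under these conventions, AEU on a total scale is finitely Bayesian iff all elements below $1$ commute.*

**Proof.** If they commute, so do their integer multiples. These make up the bounded part of $P$, and Theorem 2 applies. If $\lambda\mu\ne\mu\lambda$, Lemma 1(iii) shows that one of $[\lambda,\mu]$ and $[\mu,\lambda]$ is strictly preferred to the other. They have the same EU in every real model. ∎

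Noncommutative total scales exist. An example is the chain $1>e>a>0$ with the maximum as sum, $ee=e$, $ea=a$ and $ae=aa=0$.

Conditioning cannot be dropped either. Take commuting generators $p,q,r,s$, set every product of three generators to $0$, and use the maximum as sum on the chain
$$1>p>q>r>s>p^2>pq>pr>q^2>qr>ps>qs>r^2>rs>s^2>0.$$
Multiplication is monotone, so this is a commutative semiring with a total natural order. Its AEU satisfies $\overline x\succ\underline x$ and
$$[p,r]\succ[q,q],\qquad[q,s]\succ[r,r],\qquad[q,r]\succ[p,s].$$
In a real model, the product of the three corresponding inequalities would read $pq^2r^2s>pq^2r^2s$. This preference satisfies all our axioms except $F_3$. It also falls under Weng's first representation theorem, which does not assume $E_2$. Thus $E_2$ has observable consequences.

### 4.3 Partially Ordered Scales

Let $P$ be a commutative scale. Let $F$ be a multiplicatively closed set of nonzero elements below $1$, with $1\in F$. Define
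$$a\le_Fb\iff fa\le b\text{ for some }f\in F.$$
This preorder contains $\le$ and is compatible with sums and products. Let $P_F$ be the quotient by its symmetric part. Since $fa$ and $a$ become equal, $\le_F$ induces the natural order on $P_F$. Hence $P_F$ is a commutative scale.

We first consider scales with the following property.

(J) For each $\langle p,q\rangle\in P_2$ there is $\langle v,w\rangle\in P_2$ such that $vp+wq$ is above both $p$ and $q$.

It holds in total scales, in their products, and in all scales with $1+1=1$.

**Lemma 6** *If a commutative scale $P$ satisfies (J) and $a\not\le b$, then there is $F$ such that $P_F$ is total and $a\not\le_Fb$.*

**Proof.** By Zorn's lemma, take $F$ maximal subject to $a\not\le_Fb$. By $E_2$, any two elements can be written $x=sp$ and $y=sq$ with $p+q=1$. Let $m=vp+wq$ be given by (J). Then $2m\ge1$, so $m$ is invertible. Put $\sigma=p/m$ and $\tau=q/m$. We have
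$$\sigma,\tau\le1,\qquad v\sigma+w\tau=1,\qquad\sigma y=\tau x.$$
If $\sigma\in F$, then $y\le_Fx$. If $\tau\in F$, then $x\le_Fy$.

Suppose that neither is in $F$. By maximality there are $f\in F$ and $n$ with $f\sigma^na\le b$ and $f\tau^na\le b$. Every term in the expansion of $(v\sigma+w\tau)^{2n}$ contains $\sigma^n$ or $\tau^n$. Hence
$$fa=(v\sigma+w\tau)^{2n}fa\le(v+w)^{2n}b=b,$$
a contradiction. ∎

For a general scale, write $a\le^*b$ if $ra\le b$ for every rational $r\in(0,1)$. This is the order of $P$ up to arbitrarily small relative error. Given a model on $P$, let $\succsim^*$ be the relation obtained by comparing the coordinates of $AEU$ with $\le^*$ instead of $\le$.

**Theorem 4** *Let $P$ be a commutative scale. There is a family of homomorphisms $h_j$ from $P$ to commutative total scales such that*
$$a\le^*b\iff h_j(a)\le h_j(b)\text{ for all }j.$$
*For any model on $P$ with $\mathcal D$ countable, $\succsim^*$ is therefore an intersection of threshold EU preferences. So is $\succsim$ itself if $\le^*$ coincides with $\le$, or if $P$ satisfies (J).*

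**Proof.** Let $Q$ be the scale of sequences $(a_n)_{n\ge1}$ in $P$. Let $F$ consist of the sequences of rationals in $(0,1]$ that tend to $1$. On constant sequences, $\le_F$ is exactly $\le^*$. By Lemma 6, the first claim follows once $Q_F$ is shown to satisfy (J).

We use Pólya's (1928) theorem: if a real form $G(x,y)$ is positive whenever $x,y\ge0$ and $x+y=1$, then $(x+y)^kG$ has nonnegative coefficients for large $k$. Suppose $G=G_1-G_2$, where $G_1,G_2$ are forms with nonnegative rational coefficients. It follows that $G_2(p,q)\le G_1(p,q)$ for all $\langle p,q\rangle\in P_2$. In particular,
$$2^{-n}\le p^n+q^n,\qquad pq^n\le\tfrac1n\,p^{n+1}+\tfrac{n+1}n\,q^{n+1}.\tag{4}$$
The strict real inequalities required here follow from convexity and from the inequality of arithmetic and geometric means.

Take a pair of sum $1$ in $Q_F$. Applying $E_2$ termwise, we may represent it by sequences with $p_n+q_n=1$. By (4), $p_n^n+q_n^n$ is invertible. Set
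$$v_n=\frac{p_n^n}{p_n^n+q_n^n},\qquad w_n=\frac{q_n^n}{p_n^n+q_n^n}.$$
Adding $p_n^{n+1}$ to the second inequality of (4) and dividing gives
$$\tfrac n{n+1}\,p_n\le v_np_n+w_nq_n.$$
By symmetry the same bound holds for $q_n$. This proves (J) in $Q_F$.

Each $h_j$ carries the model to a model on a commutative total scale, and Theorem 2(i) applies to the latter. If $P$ satisfies (J), we apply Lemma 6 directly to $P$. ∎

The relation $\le^*$ cannot always be replaced by $\le$. Let $P$ consist of the quotients of polynomials in $x$ with nonnegative rational coefficients. In a commutative total scale, one of $1$ and $a$ is the other plus some $\delta$, so $1+a^2=2a+\delta^2$. Hence $h(2x)\le h(1+x^2)$ for every homomorphism $h$ from $P$ to such a scale. Yet $2x\not\le1+x^2$ in $P$, because $(x-1)^2$ vanishes at $1$ and no nonzero element of $P$ does.

## 5 RELATED WORKS

The criterion, the binary scale and condition $E_2$ are taken from Weng (2006). His theorems represent a preference within a given semiring. Ours describe the semirings themselves and, in Theorem 3, construct one from the preference. The closest earlier classification of mixtures is that of Dubois et al. (2000), for continuous operations on a real interval. For total idempotent scales, the multiplicative structure falls under Clifford's (1954) theory of naturally totally ordered commutative semigroups.

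Links with EU were known for particular calculi. Ranks are orders of infinitesimal probabilities (Spohn (1988); Wilson (1995)). Fargier and Sabbadin (2005) refined the optimistic and pessimistic possibilistic utilities by EU, which is the closest precedent of Theorem 2(ii). Lehmann (2001) compares nonstandard expected utilities while neglecting relatively infinitesimal differences, an idea close to our thresholds. The sets $N(r)$ are the nonnegative parts of what Koudjeti and van den Berg (1995) call neutrices. Theorem 2 shows that this one mechanism accounts for every commutative total scale.

Representations in ordered fields are known when cancellation is available. Arnborg and Sjödin (2015) embed strictly monotone plausibility spaces in an ordered field, and Pedersen and Alexander (2025) represent coherent preferences in fields of power series. Westerbaan et al. (2020) classify partially ordered probability scales that have a cancellative sum and are countably complete. These hypotheses exclude possibility measures and rankings. To our knowledge, no lifting theorem was available for general scales without cancellation.

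Theorem 1 is not a formal consequence of total ordering. There are totally ordered commutative rings and monoids that are not ordered quotients of cancellative ones (Henriksen and Isbell (1962); Evans et al. (2001); Madden (2010)), and the last example of Section 4.2 is of this kind. For rings without an order, Fuchs and Shelah (1989) showed that a valuation ring need not be a quotient of a valuation domain. This suggests caution about removing countability from Theorem 1.

Several of our tools are borrowed. Obtaining a valuation ring as a union of local rings of blow-ups goes back to Zariski, and the labels of a chart imitate logarithmic structures (Kato (1989)). Reversal of order comes from Anscombe and Aumann (1963). It is also the bisymmetry condition of Aczél (1948), whose theorem assumes topological continuity and strict monotonicity. Steps 1 and 2 of Theorem 3 follow the usual linearization of medial operations (Ježek and Kepka (1983)). Lemma 6 adapts the prime filter argument of many-valued logic (Hájek (1998)).

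The closest result to Theorem 4 is that of Fritz (2023, Theorem 6.6): every semifield preorder is the intersection of its total extensions. Those extensions need not be natural orders, so Theorem 1 does not apply to them. Theorem 4 allows zero divisors and produces natural orders, at the price of passing to $\le^*$.

## 6 CONCLUSION

On commutative totally ordered scales with conditioning, and for countably many devices, algebraic expected utility is expected utility in an ordered field, compared up to a threshold. Choosing such a scale amounts to choosing which differences to neglect. No finite collection of strict preferences can distinguish an agent who uses it from an EU maximizer, and the same is true of any agent satisfying $F_1$–$F_6$.

Three questions remain open here. We do not know whether every uncountable bounded commutative total scale is a quotient of a single $K^\circ$. Our description of general partially ordered scales does not separate $\le$ from $\le^*$. Finally, noncommutative total scales are not classified, although Proposition 1 shows that they are the only total scales that can produce non-Bayesian strict preferences.
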